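# Limits of optimism for Locally Differentially Private Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret of optimism in stochastic linear contextual bandits under $(\epsilon,\delta)$-local differential privacy (LDP) when the users' randomizers are fixed in advance. The randomizers are otherwise arbitrary, and the confidence sets need only be valid in all rounds simultaneously. Let $\epsilon\le1$, $\delta\le\epsilon/\sqrt T$ and $d\ge4$, and let $\lambda\in[0,1/(8d)]$ bound from below the eigenvalues of the second moment of the played actions. The best regret in this class is

$$\tilde\Theta\left(\min\left\{T,\ \frac{(dT)^{3/4}}{\sqrt\epsilon},\ \frac d\epsilon\sqrt{\frac T\lambda}\right\}\right),$$

and it is attained without knowing $\lambda$. In particular, no choice of online learner, loss or fixed randomizer gives private LinUCB both valid confidence sets and the recently claimed regret $\tilde O(\sqrt d\,T^{3/4}/\epsilon)$. With no eigenvalue assumption, the optimal exponent of $T$ in the class is $1/2$ for $d=2$, $2/3$ for $d=3$, and $3/4$ for $d\ge4$. If the randomizers are chosen adaptively and $d\gtrsim\log T$, optimism still has regret $\Omega(\min\{T,d^{3/2}\sqrt T/\epsilon\})$.

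## 1 Introduction

In a stochastic linear contextual bandit, $T$ users arrive one at a time. User $t$ has a decision set $D_t\subset\mathbb R^d$, plays some $x_t\in D_t$, and obtains a reward $y_t$ with mean $\langle x_t,\theta^\star\rangle$. The vector $\theta^\star$ is unknown, and performance is measured by

$$Regret_T=\sum_{t=1}^T\Big[\max_{x\in D_t}\langle x,\theta^\star\rangle-\langle x_t,\theta^\star\rangle\Big].$$

Decision sets and rewards may describe patients and the outcomes of their treatment. In the local model of privacy, the server therefore sees only one randomized message from each user.

**Definition 1.1.** (Local Differential Privacy) A randomizer $Q$ is $(\epsilon,\delta)$-LDP if $Q(E\mid w)\le e^\epsilon Q(E\mid w')+\delta$ for all inputs $w,w'$ and all events $E$.

The standard design is a private version of LinUCB (Abbasi-Yadkori et al., 2011). Users apply a fixed randomizer, the server builds a confidence set from their messages, and the next user plays optimistically. Zheng et al. (2020) perturb $x_tx_t^\top$ and $x_ty_t$, and obtain regret $\tilde O((dT)^{3/4})$ for constant $\epsilon$.

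The paper *Improved rate for Locally Differentially Private Linear Bandits* (Anonymous, n.d.) perturbs $(x_t,y_t)$ instead, and builds its confidence sets from the predictions of an online learner. It claims regret

$$\tilde O\Big(\min\Big\{\frac{\sqrt d\,T^{3/4}}\epsilon,\ \frac{\sqrt{dT}}{\epsilon\lambda}\Big\}\Big)\qquad\text{when }\mathbb E[x_tx_t^\top]\succeq\lambda I,\tag{1}$$

and suggests that other online learners may bring further gains.

Algorithms of a different design achieve $\sqrt T$ regret with no eigenvalue assumption (Li et al., 2024; Chen et al., 2025). Chen & Rakhlin (2025) prove an upper bound of $\tilde O(d^{3/2}\sqrt T/\epsilon)$ and a lower bound of $\Omega(d\sqrt T/\epsilon)$. A lower bound of order $T^{3/4}$ can therefore hold only for a restricted class of algorithms. Li et al. (2024) show that *analyses* based on mean-square error stop at $T^{3/4}$, but this leaves open what the standard design itself can do.

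*How small can the regret of optimism be made by choosing the best fixed randomizer and the best confidence sets?*

**Contributions.** We answer this question up to logarithmic factors, and up to universal constants when $d\gtrsim\log T$. Throughout, $\epsilon\le1$ and $\delta\le\epsilon/\sqrt T$. For $d\ge4$ and $\lambda\le1/(8d)$, the answer is

$$\mathcal R(\epsilon):=\min\Big\{T,\ \frac{(dT)^{3/4}}{\sqrt\epsilon},\ \frac d\epsilon\sqrt{\frac T\lambda}\Big\},$$

where the last term is infinite if $\lambda=0$. The lower bound uses i.i.d. contexts and at most two actions per round. Thus $(dT)^{3/4}$ is optimal for this design, and the first term of (1) is unattainable. The second term can be improved from $1/\lambda$ to $\sqrt{d/\lambda}$, with no model selection.

For $d\in\{2,3\}$ and $\lambda=0$, a multiscale randomizer does better, and the answer is $\min\{T,T^{1-1/d}\epsilon^{-2/d}\}$. For $d\gtrsim\log T$, we also prove lower bounds for optimism with the Gaussian randomizer and with adaptively chosen randomizers.

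## 2 Problem Setup

We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$ and $S^{n-1}$ for the unit sphere of $\mathbb R^n$. The letters $c,C$, with or without subscripts, denote positive universal constants. Message spaces are standard Borel and all maps are measurable.

**Assumption:** The sets $D_t\subset\mathbb B$ are finite and i.i.d., $\theta^\star\in\mathbb B$, and $|y_t|\le1$. Given the past, $D_t$ and $x_t$, the reward has mean $\langle x_t,\theta^\star\rangle$. We take $T\ge48$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/\sqrt T$.

An instance is *$\lambda$-conditioned* if $\mathbb E[xx^\top]\succeq\lambda I$ under every rule for choosing $x\in D_t$. Every instance is $0$-conditioned, and taking traces shows that $\lambda\le1/d$.

**Definition 2.1.** An *optimistic algorithm* first draws a random seed $\omega$. In round $t$, the server computes a nonempty set $\mathcal C_{t-1}\subset\mathbb R^d$ and a randomizer $Q_t$ from $\omega$ and the earlier messages $Z_1,\dots,Z_{t-1}$. The user plays

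$$x_t\in\arg\max_{x\in D_t}\ \sup_{\theta\in\mathcal C_{t-1}}\langle x,\theta\rangle$$

and sends $Z_t\sim Q_t(\cdot\mid D_t,x_t,y_t)$.

- The algorithm is *$(\epsilon,\delta)$-LDP* if every $Q_t$ is.
- It has *fixed randomizers* if $Q_t$ depends only on $t$ and $\omega$.
- It is *valid* if, on every $\lambda$-conditioned instance, $\mathbb P(\theta^\star\in\mathcal C_t\text{ for all }0\le t<T)\ge15/16$.

The sets may have any shape, computation is unlimited, and the algorithm may know $\lambda$ and $T$. The *Gaussian randomizer* with parameter $\sigma$ sends $(x_t,y_t)+N(0,\sigma^2I_{d+1})$.

## 3 Lower bounds for LDP optimism

Our users choose between a risky action and the zero vector. The risky action lies at a small distance $s$ from a hidden subspace, and its reward depends only on the direction of this displacement. A randomizer chosen without knowledge of the subspace conveys very little about that direction.

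A learner could learn faster by accepting some displacements and declining others. An optimistic learner may decline an action only after it has certified that the action is bad, and we show that this does not happen within $T$ rounds.

**The instances.** Fix integers $m,k\ge1$ and put $n=m+k$. Fix $0<s\le2^{-1/2}$ and $0<\Delta\le s/4$. An instance is indexed by an orthogonal $n\times n$ matrix $O$ and a vector $\xi\in\Xi:=\{\pm k^{-1/2}\}^k$. Each round draws independent uniform vectors $a\in S^{m-1}$ and $u\in S^{k-1}$. Put

$$z=O\big(\sqrt{1-s^2}\,a,\ su\big),\qquad v=O(0,\xi),\qquad\text{so that }\langle z,v\rangle=s\langle u,\xi\rangle.$$

We use two versions of the risky action $\phi$.

| Type | Dimensions | $\phi$ | $\theta^\star=\theta(O,\xi)$ | $\langle\phi,\theta^\star\rangle$ |
|---|---|---|---|---|
| I | $n=d-1,\ k=\lfloor n/2\rfloor$ | $(z,1)/\sqrt2$ | $\sqrt2\Delta\,(v/s,-1/2)$ | $\Delta(\langle u,\xi\rangle-1/2)$ |
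| II | $n=d,\ k=1$ | $z$ | $\Delta v/s$ | $\Delta u\xi$ |

An independent fair coin decides whether the decision set is $\{\phi\}$ or $\{\phi,0\}$. Rewards take the values $\pm1$.

In both types $\|\theta^\star\|\le1$, and each reward value has probability at least $1/4$. Also $\mathbb E[\phi\phi^\top]\succeq s^2I/(2d)$. Since $\phi$ is compulsory half of the time, the instance is $s^2/(4d)$-conditioned. In the analysis, $O$ is Haar distributed and $\xi$ is independent and uniform.

The first lemma bounds the correlation between $u$ and a bounded statistic of $z$. For $f:S^{n-1}\to[-1,1]$, define

$$\Psi_f(O)=\big\|\mathbb E_{a,u}[u\,f(z)]\big\|^2,\qquad\mu=\sup_f\mathbb E_O\Psi_f(O).$$

**Lemma 3.1.** *For all $f$ and $O$ we have $\Psi_f(O)\le1/k$. If $m=2$ and $k=1$, then $\mu\le3s$. If $m\ge3$, then*

$$\mu\le\big(3+\sqrt{3m/k}\big)\frac{s^2}k.$$

Define the *forced run* by making every user play $\phi$ while leaving the server unchanged. Let $\mathcal I=I(\xi;Z_1,\dots,Z_T\mid O,\omega)$ be the conditional mutual information in this run.

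**Lemma 3.2.**

*(a) For fixed $(\epsilon,\delta)$-LDP randomizers, $\mathcal I\le256\,T\Delta^2(\epsilon^2\mu+\delta)/k$.*

*(b) For the Gaussian randomizer, $\mathcal I\le8\,T\Delta^2s^2/(k^2\sigma^4)$.*

*(c) For arbitrary $(\epsilon,\delta)$-LDP randomizers, (a) holds with $1/k$ in place of $\mu$.*

These lemmas give the main lower bound.

**Theorem 3.3.** *(Lower bound) Let $d\ge C_0\log T$ and $0\le\lambda\le1/(8d)$, and consider a valid optimistic algorithm. In each case below there is a $\lambda$-conditioned instance, with at most two actions per round, on which the bound holds with probability at least $1/2$.*

*(a) If the algorithm has fixed $(\epsilon,\delta)$-LDP randomizers, then $Regret_T\ge c\,\mathcal R(\epsilon)$.*

*(b) If it uses the Gaussian randomizer with $\sigma\ge1$, then*

$$Regret_T\ge c\min\big\{T,\ \sigma(dT)^{3/4},\ \sigma^2d\sqrt{T/\lambda}\big\}.$$

*(c) If it uses arbitrary $(\epsilon,\delta)$-LDP randomizers, then $Regret_T\ge c\min\{T,\ d^{3/2}\sqrt T/\epsilon\}$.*

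We sketch the argument here. Full proofs for this section are in Appendix A.

*Proof sketch.* In Type I, nearly every risky action has mean about $-\Delta/2$. To decline it, the server must exclude every candidate $\xi'$ with $\langle u,\xi'\rangle>1/2$. By concentration of measure, doing so for more than an exponentially small fraction of the vectors $u$ leaves only an exponentially small fraction of $\Xi$. A set this small can be valid only if $\mathcal I\gtrsim d$.

The lemmas give $\mathcal I\lesssim T\Delta^2\epsilon^2s^2/d^2$, up to the term in $\delta$. We can therefore take $\Delta\asymp s\asymp d^{3/4}T^{-1/4}\epsilon^{-1/2}$, and the regret is of order $T\Delta$. Requiring $s^2\gtrsim d\lambda$ produces the third term of $\mathcal R(\epsilon)$. □

### 3.1 Small dimensions

For $k=1$ and $m=1,2,3$, Lemma 3.1 gives $\mu\lesssim1,\ s,\ s^2$. These are the total variation distances between the law of a coordinate of $S^{m-1}$ and its translate by $s^2$. That law is atomic for $m=1$, arcsine for $m=2$, and uniform for $m=3$. The three cases lead to three regret exponents.

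**Theorem 3.4.** *Consider a valid optimistic algorithm with fixed $(\epsilon,\delta)$-LDP randomizers. There is a $\lambda$-conditioned instance with at most two actions per round on which, with probability at least $1/2$,*

$$Regret_T\ge\begin{cases}c\min\{T,\ T^{1-1/d}\epsilon^{-2/d}\}&\text{if }d\in\{2,3\}\text{ and }\lambda=0,\\ c\,\mathcal R(\epsilon)/d^2&\text{if }d\ge4\text{ and }0\le\lambda\le1/(8d).\end{cases}$$

The second line is needed only for $d<C_0\log T$, where the factor $d^2$ is polylogarithmic.

### 3.2 Comparisons with previous results

Algorithm 1 of Anonymous (n.d.), with any radius that the server can compute, is an optimistic algorithm with the Gaussian randomizer. Its extra feature noise and its gradient message can both be generated by the server. That paper claims validity in its Lemma 3.3 and the bound (1) in its Corollary 3.6.

These two claims cannot both hold. For constant $\epsilon,\delta$ and $T=d^3$, the bound (1) is $\tilde O(d^{11/4})$, while Theorem 3.3(b) gives $\Omega(d^3)$. One gap in that paper's proof is its event $\mathcal E_1$, which bounds the norm of a $d$-dimensional Gaussian vector without the factor $\sqrt d$. Part (c) shows that adaptive randomizers would not repair the claim. It also shows that privacy is not free for optimism even when $\lambda\asymp1/d$, since non-private LinUCB has regret $\tilde O(d\sqrt T)$.

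The closest earlier work is that of Li et al. (2024). They prove two offline lower bounds for $N$ samples in dimension two. One is $N^{-1/2}$ for mean-square error, and the other is $N^{-1/3}$ for mean absolute error under Laplace input perturbation. The idea of a small symmetric feature coordinate comes from their second example. Our bounds concern the regret of algorithms that choose their own data, hold for every fixed randomizer, and are tight for the class. The only general regret lower bound in this comparison is the $\Omega(d\sqrt T/\epsilon)$ of Chen & Rakhlin (2025), which is smaller than ours but applies to all LDP algorithms.

Without privacy, instance-dependent limits of optimism were shown by Lattimore & Szepesvári (2017) and Wagenmaker et al. (2021). Daniely & Feldman (2019) showed that small margins obstruct non-interactive private classification. Daniely et al. (2014) used averaging over rotations and Legendre expansions to prove lower bounds for kernel methods. The information calculation in Lemma 3.2 follows the approach of Duchi et al. (2018) and Acharya et al. (2023).

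## 4 Matching upper bounds without model selection

Algorithm 1 below takes a map $\Phi$ from $\mathbb B$ into the unit ball of a Euclidean space. It also takes a finite set $\mathcal W$ of test vectors in that space, with norms at most $\Gamma\ge1$. It does not use $\lambda$. Its randomizer is a Gaussian version of the one of Duchi et al. (2018).

> **Algorithm 1** Optimism with private residual tests
>
> **Input:** $\epsilon$, failure probability $\alpha\le1/16$, $\Phi$, $\mathcal W$, $\Gamma$.
>
> Set $\kappa=\tanh(\epsilon/2)$, $L=d+\log(|\mathcal W|T/\alpha)$, $\rho_t=C_1\Gamma\sqrt{tL}/\epsilon$ and $\mathcal C_0=\mathbb B$.
>
> **for** $t=1,\dots,T$:
>
> 1. The user plays optimistically for $\mathcal C_{t-1}$ and forms the matrix $H_t=\Phi(x_t)(x_t,y_t)^\top/\sqrt2$.
> 2. The user draws a standard Gaussian matrix $g_t$ of the same shape, and then $b_t\in\{\pm1\}$ with mean $\kappa\|H_t\|_F\operatorname{sign}\langle g_t,H_t\rangle$.
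> 3. The user sends $Z_t=\sqrt{\pi/2}\;b_tg_t/\kappa$.
> 4. The server sets $\tilde U_t=\sum_{i\le t}Z_i$ and $\mathcal C_t=\{\theta\in\mathbb B:\ |w^\top\tilde U_t(\theta,-1)|\le\rho_t\text{ for all }w\in\mathcal W\}$. If this set is empty, it uses $\mathbb B$.

**Theorem 4.1.** *(Privacy guarantee) The randomizer of Algorithm 1 is fixed and $(\epsilon,0)$-LDP, and $\mathbb E[Z_t\mid H_t]=H_t$.*

*Proof.* The density of $b_tg_t$ with respect to the standard Gaussian law is $1+\kappa\|H_t\|_F\operatorname{sign}\langle\cdot,H_t\rangle$. Since $\|H_t\|_F\le1$, it lies in $[1-\kappa,1+\kappa]$, and $(1+\kappa)/(1-\kappa)=e^\epsilon$. The mean under this density is $\kappa\sqrt{2/\pi}\,H_t$. □

**Theorem 4.2.** *(Utility guarantee) Take $\Phi(x)=x$, $\Gamma=1$, and let $\mathcal W$ be a $1/2$-net of $S^{d-1}$ with at most $5^d$ points. Suppose that $\mathbb E[x_tx_t^\top\mid\text{earlier rounds}]\succeq\lambda I$ for all $t$, where $\lambda\ge0$. With probability at least $1-\alpha$, every $\mathcal C_t$ contains $\theta^\star$ and*

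$$Regret_T\le C\sqrt{1+\log(T/\alpha)/d}\;\mathcal R(\epsilon).$$

For $\lambda=0$ this is the known rate of private LinUCB. Zheng et al. (2020) state it with $1/\epsilon$, and the form with $1/\sqrt\epsilon$ appears in Anonymous (n.d.). The dependence $\lambda^{-1/2}$ improves on the $\lambda^{-1}$ in (1) and in Han et al. (2021). For unknown $\lambda$, Anonymous (n.d.) uses model selection and claims $\lambda^{-2}$, with a worst case of $T^{5/6}$. Neither loss is necessary. Theorem 4.2 does not improve the bound of Chen & Rakhlin (2025) for unrestricted algorithms.

**Theorem 4.3.** *For $d\in\{2,3\}$ there is a choice of $\Phi,\mathcal W,\Gamma$ such that, on every instance and with probability at least $1-\alpha$, every $\mathcal C_t$ contains $\theta^\star$ and*

$$Regret_T\le C\log^{5/2}(T/\alpha)\,\min\{T,\ T^{1-1/d}\epsilon^{-2/d}\}.$$

The proofs are in Appendix B. Taking $\alpha=1/16$ and combining with Section 3 gives the characterization.

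**Corollary 4.4.** *Among valid optimistic algorithms with fixed $(\epsilon,\delta)$-LDP randomizers, the smallest regret bound that holds with probability $15/16$ on all $\lambda$-conditioned instances is as follows.*

| Setting | Optimal regret in the class |
|---|---|
| $d=2$, $\lambda=0$ | $\tilde\Theta(\min\{T,\sqrt T/\epsilon\})$ |
| $d=3$, $\lambda=0$ | $\tilde\Theta(\min\{T,(T/\epsilon)^{2/3}\})$ |
| $d\ge4$, $0\le\lambda\le1/(8d)$ | $\tilde\Theta(\mathcal R(\epsilon))$ |
| $d\ge C_0\log T$, $0\le\lambda\le1/(8d)$ | $\Theta(\mathcal R(\epsilon))$ |

## 5 Conclusions

In dimension four and above, the worst-case rate $(dT)^{3/4}/\sqrt\epsilon$ follows from combining valid optimism with fixed randomizers. A better online learner cannot improve it beyond logarithmic factors, so a faster algorithm must give up one of these two features. Our results do not cover $\epsilon>1$, or confidence sets that are valid only round by round with constant probability. We also leave open the dependence on $\lambda$ in dimension three.

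## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

J. Acharya, C. Canonne, Z. Sun, and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.

Anonymous. Improved rate for locally differentially private linear bandits. Manuscript under double-blind review, n.d.

K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.

F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

F. Chen, J. Li, A. Rakhlin, and D. Simchi-Levi. Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115, 2025.

A. Daniely and V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.

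A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.

J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

Y. Han, Z. Liang, Y. Wang, and J. Zhang. Generalized linear bandits with local differential privacy. *NeurIPS*, 2021.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

J. Li, D. Simchi-Levi, and Y. Wang. On the optimal regret of locally private linear contextual bandit. arXiv:2404.09413, 2024.

Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. *STOC*, 2012.

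R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

K. Zheng, T. Cai, W. Huang, Z. Li, and L. Wang. Locally differentially private (contextual) bandits learning. *NeurIPS*, 2020.

## A Proofs of section 3

### A.1 Proof of Lemma 3.1

For a unit vector $w$, we have $|\mathbb E[\langle w,u\rangle f(z)]|\le k^{-1/2}$. This proves the first claim.

For the other claims, subtract from $f$ its mean over $S^{n-1}$. This leaves $\Psi_f$ unchanged because $\mathbb Eu=0$, and the new $f$ has $L_2$ norm at most one. For unit vectors $e,e'$ with inner product $t$, put $F(t)=\mathbb E_O[f(Oe)f(Oe')]$. By Fact C.1, $F=\sum_{\ell\ge1}\|f_\ell\|^2P_\ell$. Since $|t+i\sqrt{1-t^2}W|\le1$, we have for $\ell\ge1$

$$|P_\ell(t)|\le\mathbb E\big|t+i\sqrt{1-t^2}\,W\big|\le\min\{1,\ |t|+(n-1)^{-1/2}\}.$$

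As $n-1\ge m$, it follows that

$$|F(t)|\le\min\{1,\ |t|+m^{-1/2}\}.\tag{2}$$

Let $(a',u')$ be an independent copy of $(a,u)$. Then $A=\langle a,a'\rangle$ and $B=\langle u,u'\rangle$ are independent, and are distributed as coordinates of $S^{m-1}$ and $S^{k-1}$. Expanding the square and averaging over $O$ first gives

$$\mathbb E_O\Psi_f=\mathbb E[B\,h(s^2B)],\qquad h(b):=\mathbb E\,F\big((1-s^2)A+b\big).\tag{3}$$

**The case $m\ge3$.** The density $g$ of $(1-s^2)A$ is even and nonincreasing on $[0,\infty)$, and $g(0)\le\sqrt m$ by Fact C.2. Hence $g$ is a mixture of uniform densities on intervals $[-r,r]$, with $\mathbb E[1/(2r)]=g(0)$.

Translating $[-r,r]$ by $b$ changes the integral of $F$ by $\int_r^{r+b}F-\int_{-r}^{-r+b}F$. So for $|b|\le s^2$, (2) gives

$$|h(b)-h(0)|\le\mathbb E\Big[\frac{|b|}r\big(r+|b|+m^{-1/2}\big)\Big]\le3|b|+2\sqrt m\,b^2.$$

We have $\mathbb EB=0$, $\mathbb EB^2=1/k$ and $\mathbb E|B|^3\le(\mathbb EB^2\,\mathbb EB^4)^{1/2}\le\sqrt3\,k^{-3/2}$. Using (3) and $2s^2\le1$,

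$$\mathbb E_O\Psi_f\le3s^2\,\mathbb EB^2+2\sqrt m\,s^4\,\mathbb E|B|^3\le\big(3+\sqrt{3m/k}\big)s^2/k.$$

**The case $m=2$, $k=1$.** Here $B=\pm1$, and $A$ has density $p(t)=1/(\pi\sqrt{1-t^2})$ on $(-1,1)$. Put $b=2s^2/(1-s^2)\le4s^2$. By (3) and $|F|\le1$,

$$\mathbb E_O\Psi_f=\tfrac12\big(h(s^2)-h(-s^2)\big)\le\tfrac12\int|p(t)-p(t+b)|\,dt.$$

The function $p_1=p\,\mathbf 1_{(0,1)}$ is nondecreasing on $(-\infty,1)$ and vanishes afterwards. Therefore

$$\tfrac12\int|p_1(t)-p_1(t+b)|\,dt=\int_{1-b}^1p_1\le\int_0^b\frac{dr}{\pi\sqrt r}=\frac{2\sqrt b}\pi.$$

The other half of $p$ obeys the same bound by symmetry. The total is at most $8s/\pi\le3s$. □

### A.2 Proof of Lemma 3.2

**Reduction to one round.** Let $\xi^i$ be $\xi$ with coordinate $i$ negated, and let $P_\xi$ be the law of all messages given $(O,\omega,\xi)$. Independence of the coordinates of $\xi$, convexity of KL divergence, and the chain rule give

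$$\mathcal I\le\sum_iI(\xi_i;Z_{1:T}\mid\xi_{-i},O,\omega)\le\sum_i\mathbb E\,\mathrm{KL}(P_\xi\|P_{\xi^i})=\sum_{t=1}^T\mathbb EJ_t.$$

Here $J_t=\sum_i\mathrm{KL}(M_\xi\|M_{\xi^i})$, and $M_\xi$ is the law of $Z_t$ given $O,\omega,\xi$ and the earlier messages.

Fix $Q_t$ and average it over the coin that selects the decision set. The result is an $(\epsilon,\delta)$-LDP randomizer of $(z,y)$. We may assume that it has finitely many outputs. Indeed, quantization preserves privacy, and KL divergence is the increasing limit of its values along a generating sequence of nested finite partitions.

For an output $o$, let $q_\pm(z)$ be its probability on input $(z,\pm1)$. Suppressing $o$ from the notation, define

$$G=\mathbb E_{a,u}[u(q_+-q_-)],\qquad S=\mathbb E_{a,u}[q_++q_-].$$

Then $M_\xi(o)-M_{\xi^i}(o)=\Delta\xi_iG_i$ and $M_{\xi^i}(o)\ge S/4$. Since $\mathrm{KL}\le\chi^2$,

$$J_t\le\frac{4\Delta^2}k\sum_o\frac{\|G\|^2}S.\tag{4}$$

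We have $\|G\|\le S$, so outputs with $S=0$ may be omitted.

**Parts (a) and (c).** Let $\nu$ be the probability of $o$ on one fixed reference input. Let $\bar q_\pm$ be $q_\pm$ clipped to $[e^{-\epsilon}\nu,e^\epsilon\nu]$. Privacy implies $\sum_o|q_\pm(z)-\bar q_\pm(z)|\le2\delta$ for every $z$. Put

$$\bar G=\mathbb E_{a,u}[u(\bar q_+-\bar q_-)],\qquad R=\mathbb E_{a,u}\big[|q_+-\bar q_+|+|q_--\bar q_-|\big].$$

Then $\sum_oR\le4\delta$, $\ \|G\|\le\|\bar G\|+R$, and $2e^{-\epsilon}\nu-R\le S\le2e^\epsilon\nu+R$. There are two cases.

- If $R\ge e^{-\epsilon}\nu$, then $\|G\|^2/S\le S\le(2e^2+1)R\le16R$.
- Otherwise $S\ge e^{-\epsilon}\nu>R$, and so $\|G\|^2/S\le2e\|\bar G\|^2/\nu+2R$.

When $\nu>0$, the function $f_o=(\bar q_+-\bar q_-)/(3\epsilon\nu)$ takes values in $[-1,1]$, and $\|\bar G\|^2=9\epsilon^2\nu^2\Psi_{f_o}(O)$. Substituting in (4),

$$J_t\le\frac{256\Delta^2}k\Big(\epsilon^2\sum_o\nu(o)\Psi_{f_o}(O)+\delta\Big).$$

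A fixed randomizer is independent of $O$, so averaging over $O$ proves (a). The pointwise bound $\Psi_{f_o}\le1/k$ proves (c).

**Part (b).** Fix $O$. Inequality (4) also holds with densities and an integral. Write the message as $(\tilde x,\tilde y)$, and let $\varphi_\pm$ be the density of $N(\pm1,\sigma^2)$. Then

$$\int\frac{\|G\|^2}S=\mathbb E\big\|\mathbb E[u\mid\tilde x]\big\|^2\cdot\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_++\varphi_-}.$$

The second factor is at most $2\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2=4(1-e^{-1/(2\sigma^2)})\le2/\sigma^2$.

For the first factor, apply the Donsker–Varadhan inequality to linear functions of $u$, with the moment generating function bound in Fact C.2. This gives $\|\mathbb E[u\mid\tilde x]\|^2\le(2/k)\,\mathrm{KL}(P_{u\mid\tilde x}\|P_u)$. The expectation of this divergence is $I(u;\tilde x)\le I(u;\tilde x\mid a)\le s^2/(2\sigma^2)$. Hence $J_t\le8\Delta^2s^2/(k^2\sigma^4)$. □

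### A.3 From information to regret

Let $\tau$ be the first round in which the true run plays $0$. Couple the true and forced runs so that they have the same decision sets throughout and the same messages before round $\tau$. They then share the sets $\mathcal C_{t-1}$ for $t\le\tau$. In the forced run, define

$$\mathcal A_t=\{\xi'\in\Xi:\ \theta(O,\xi')\in\mathcal C_{t-1}\}.$$

This set is a function of $(O,\omega,Z_{1:t-1})$. The zero action has optimistic value zero, so

$$\tau=t\quad\Longrightarrow\quad\langle\phi_t,\theta(O,\xi')\rangle\le0\ \text{ for all }\xi'\in\mathcal A_t.\tag{5}$$

Let $\mathbb P_0$ be the law of $(O,\omega,Z_{1:T},\xi)$ in the forced run after $\xi$ is replaced by an independent copy. The KL divergence from the actual law of these variables to $\mathbb P_0$ is $\mathcal I$.

**Lemma A.1.** *If $\mathbb P(\tau\le T)\le1/4$, then for some $(O,\xi)$ the regret is at least $T\Delta/16$ with probability at least $1/2$.*

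*Proof.* Playing $\phi_t$ costs at least $\Delta/2$ when $0\in D_t$ and $\langle u_t,\xi\rangle\le0$. The number of such rounds is $\mathrm{Bin}(T,1/4)$. By Chebyshev's inequality, it is below $T/8$ with probability at most $12/T\le1/4$. So the conclusion holds on average over $(O,\xi)$, and hence for some value. □

Below, $|\cdot|$ denotes the uniform probability of a subset of $\Xi$ or of $S^{k-1}$.

**Lemma A.2.** *For $\mathcal A\subset\Xi$, let $\mathcal B=\{u\in S^{k-1}:\langle u,\xi'\rangle\le1/2\text{ for all }\xi'\in\mathcal A\}$. Then $\min\{|\mathcal A|,|\mathcal B|\}\le\eta:=2e^{-c_1k}$.*

*Proof.* Assume that $\mathcal A$ is nonempty. The function $F(u)=\max_{\xi'\in\mathcal A}\langle u,\xi'\rangle$ is $1$-Lipschitz. If $\mathbb EF\ge5/8$, concentration on the sphere gives $|\mathcal B|\le\eta$.

Otherwise, the $2$-Lipschitz function $\|u\|_1/\sqrt k-F(u)$ has mean at least $\sqrt{2/\pi}-5/8>1/8$. It is nonpositive whenever $\operatorname{sign}(u)/\sqrt k\in\mathcal A$, and this event has probability $|\mathcal A|$. Concentration now gives $|\mathcal A|\le\eta$. □

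**Proof of Theorem 3.3.** Use Type I. For large $C_0$ we have $k\ge d/3$ and $3\le m\le2k$, so $\mu\le6s^2/k$. Set

$$s_0=\frac{d^{3/4}}{T^{1/4}\sqrt\epsilon},\qquad s=\min\big\{2^{-1/2},\ \max\{s_0,2\sqrt{d\lambda}\}\big\},\qquad\Delta=c_2\min\{s,\ s_0^2/s\},\tag{6}$$

with $c_2\le1/4$ to be chosen. For (b), use $\epsilon=\sigma^{-2}$ in (6). For (c), use $\lambda=1/(8d)$ in (6), so that $s^2=1/2$.

Since $s^2\ge4d\lambda$, the instances are $\lambda$-conditioned. Moreover,

$$T\Delta\ge c_2T\min\Big\{2^{-1/2},\ s_0,\ \frac{s_0^2}{2\sqrt{d\lambda}}\Big\}\ge\frac{c_2}2\mathcal R(\epsilon).$$

This is the required order in (a) and (b). In (c), we have $T\Delta\ge(c_2/2)\min\{T,Ts_0^2\}$ and $Ts_0^2=d^{3/2}\sqrt T/\epsilon$. By Lemma A.1, it remains to show that $\mathbb P(\tau\le T)\le1/4$.

From (6), $\Delta s\le c_2s_0^2$ and $\Delta\le c_2s_0$. Together with $\delta\le\epsilon/\sqrt T$, these give

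$$T\Delta^2\epsilon^2s^2\le c_2^2d^3,\qquad T\Delta^2\delta\le c_2^2d^{3/2}.\tag{7}$$

Only the first inequality is needed in (b). In all three cases, Lemma 3.2 yields $\mathcal I\le Cc_2^2d$.

Let $\mathcal B_t$ be the set that Lemma A.2 associates with $\mathcal A_t$. Suppose that $\tau=t\le T$ and that every confidence set of the true run contains $\theta^\star$. Then $\xi\in\mathcal A_t$, and $u_t\in\mathcal B_t$ by (5). So one of the following events occurs in the forced run:

$$E_1=\{\exists t\le T:\ u_t\in\mathcal B_t,\ |\mathcal B_t|\le\eta\},\qquad E_2=\{\exists t\le T:\ \xi\in\mathcal A_t,\ |\mathcal A_t|\le\eta\}.$$

Since $u_t$ is independent of $\mathcal B_t$, we have $\mathbb P(E_1)\le T\eta$. Similarly, $\mathbb P_0(E_2)\le T\eta$. For large $C_0$, $T\eta\le e^{-c_1d/4}\le1/16$. Fact C.3 then gives

$$\mathbb P(E_2)\le\frac{Cc_2^2d+\log2}{c_1d/4}\le\frac18$$

when $c_2$ is small and $C_0$ is large. By validity, $\mathbb P(\tau\le T)\le\frac1{16}+\frac1{16}+\frac18=\frac14$. □

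**Proof of Theorem 3.4.** Use Type II, so that $\Xi=\{\pm1\}$. We first show that $\mathcal I\le1/128$ implies $\mathbb P(\tau\le T)\le1/4$.

Let $\tau'$ be the first $t$ with $\mathcal A_t\ne\Xi$. By (5), $\tau=t$ implies $u_t\notin\mathcal A_t$, so $\tau'\le\tau$. Define

$$E_\pm=\{\tau'\le T,\ \pm\xi\notin\mathcal A_{\tau'}\}.$$

The set $\mathcal C_{\tau'-1}$ also belongs to the true run, so validity gives $\mathbb P(E_+)\le1/16$. By symmetry, $\mathbb P_0(E_+)=\mathbb P_0(E_-)$. By Pinsker's inequality, $\mathbb P$ and $\mathbb P_0$ differ by at most $1/16$ on each of these events. Hence $\mathbb P(E_-)\le3/16$ and $\mathbb P(\tau\le T)\le1/4$.

For $d\in\{2,3\}$, take $s=\min\{2^{-1/2},(\epsilon^2T)^{-1/d}\}$ and $\Delta=c_3s$. Lemma 3.1 gives $\mu\le3s^{d-2}$. Also $T\epsilon^2s^d\le1$ and $Ts^2\delta\le(\epsilon^2Ts^4)^{1/2}\le1$. Thus $\mathcal I\le1024c_3^2$.

For $d\ge4$, use (6) with $c_2=c_3/d^2$. Lemma 3.1 gives $\mu\le4\sqrt d\,s^2$. By (7),

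$$\mathcal I\le256c_3^2d^{-4}(4d^{7/2}+d^{3/2})\le1280c_3^2.$$

In both cases, a small $c_3$ and Lemma A.1 finish the proof. □

## B Proofs of section 4

**Lemma B.1.** *For a large enough $C_1$, the following holds with probability at least $1-\alpha/2$. For all $t\le T$ we have $\theta^\star\in\mathcal C_t$, and*

$$\Big|\sum_{i\le t}\langle w,\Phi(x_i)\rangle\langle x_i,\theta-\theta^\star\rangle\Big|\le3\rho_t\qquad\text{for all }\theta\in\mathcal C_t,\ w\in\mathcal W.$$

*Proof.* Let $\bar H_t$ be $H_t$ with $y_t$ replaced by $\langle x_t,\theta^\star\rangle$, and let $U_t=\sum_{i\le t}\bar H_i$. Fix $w\in\mathcal W$ and $b\in S^d$. By Theorem 4.1, the variables $w^\top(Z_t-\bar H_t)b$ are martingale differences. Their absolute values are at most $\Gamma+C|w^\top g_tb|/\epsilon$, so they are conditionally subgaussian with parameter $C\Gamma/\epsilon$.

Take a union bound over $t$, over $w$, and over a $1/2$-net of $S^d$. With probability at least $1-\alpha/2$, we obtain $\|(\tilde U_t-U_t)^\top w\|\le\rho_t/\sqrt2$ for all $t$ and $w$. Both claims now follow from $\|(\theta,-1)\|\le\sqrt2$ and

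$$\sqrt2\,w^\top U_t(\theta,-1)=\sum_{i\le t}\langle w,\Phi(x_i)\rangle\langle x_i,\theta-\theta^\star\rangle.\qquad\square$$

Let $\tilde\theta_t$ maximize $\langle x_t,\cdot\rangle$ over $\mathcal C_{t-1}$, and put $e_t=\tilde\theta_t-\theta^\star$. Then $\|e_t\|\le2$. On the event of Lemma B.1, the regret in round $t$ is at most $\langle x_t,e_t\rangle$.

**Proof of Theorem 4.2.** Let $V_t=\sum_{i\le t}x_ix_i^\top$. Lemma B.1 and the net property give $\|V_{t-1}e_t\|\le6\rho_{t-1}$. Azuma's inequality on a $1/4$-net shows that, with probability at least $1-\alpha/2$,

$$\Big\|V_t-\sum_{i\le t}\mathbb E[x_ix_i^\top\mid\text{rounds before }i]\Big\|_{op}\le C\sqrt{tL}\le\rho_t\qquad\text{for all }t\le T.$$

On this event, $V_t\succeq(\lambda t-\rho_t)I$.

Consider the rounds $N<t\le\min\{2N,T\}$, where $N$ is a power of two. Put $\Lambda_t=V_t+2\rho_NI\succeq I$. Then $\|\Lambda_{t-1}e_t\|\le(6\sqrt2+4)\rho_N$, so

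$$\langle x_t,e_t\rangle\le13\rho_N\|\Lambda_{t-1}^{-1}x_t\|.$$

The Sherman–Morrison formula gives

$$\operatorname{tr}\Lambda_{t-1}^{-1}-\operatorname{tr}\Lambda_t^{-1}=\frac{\|\Lambda_{t-1}^{-1}x_t\|^2}{1+x_t^\top\Lambda_{t-1}^{-1}x_t}\ge\tfrac12\|\Lambda_{t-1}^{-1}x_t\|^2.$$

Also $\operatorname{tr}\Lambda_N^{-1}\le d/(\lambda N+\rho_N)$. By Cauchy–Schwarz, the regret of these rounds is at most

$$13\rho_N\sqrt{\frac{2Nd}{\lambda N+\rho_N}}\le19\min\Big\{\sqrt{Nd\rho_N},\ \rho_N\sqrt{d/\lambda}\Big\}.$$

Both terms grow geometrically along powers of two. Summing over $N$, and bounding the first round by $2$, gives

$$Regret_T\le C\min\Big\{\frac{d^{1/2}L^{1/4}T^{3/4}}{\sqrt\epsilon},\ \frac1\epsilon\sqrt{\frac{dLT}\lambda}\Big\}.$$

The theorem follows from $L\le C(d+\log(T/\alpha))$ and $Regret_T\le2T$. □

The next lemma is an $\ell_1$ potential bound of the kind used by Liu et al. (2022). We include a short proof.

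**Lemma B.2.** *Suppose that $\|x_t\|\le1$, $\|e_t\|\le2$ and $\sum_{i<t}|\langle x_i,e_t\rangle|\le\beta$ for all $t\le T$. Then $\sum_{t\le T}\langle x_t,e_t\rangle\le2d(\beta+2)\log(T+1)$.*

*Proof.* Let $K_t$ be the Minkowski sum $\mathbb B+\sum_{i\le t}[-x_i,x_i]$. Let $\gamma_t\le1$ be the norm of $x_t$ when $K_{t-1}$ is the unit ball. The support function of $K_{t-1}$ at $e_t$ is at most $\beta+2$, so $\langle x_t,e_t\rangle\le(\beta+2)\gamma_t$.

If $x_t\ne0$, every chord of $K_{t-1}$ parallel to $x_t$ has length at most $2\|x_t\|/\gamma_t$. Passing to $K_t$ lengthens it by $2\|x_t\|$. Hence $\operatorname{vol}K_t\ge(1+\gamma_t)\operatorname{vol}K_{t-1}$. Since $K_T\subset(T+1)\mathbb B$,

$$\sum_t\gamma_t\le2\sum_t\log(1+\gamma_t)\le2d\log(T+1).\qquad\square$$

**Proof of Theorem 4.3.** If $\epsilon^2T\le1$, the bound $Regret_T\le2T$ suffices, with the inputs of Theorem 4.2. Otherwise put $J=\lceil d^{-1}\log_2(\epsilon^2T)\rceil$ and $s=2^{-J}$. We represent the functions $\operatorname{sign}\langle\cdot,v\rangle$ hierarchically, as in private range counting (Muthukrishnan & Nikolov, 2012; Edmonds et al., 2020).

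For each level $j=0,\dots,J$, split every face of $[-1,1]^d$ into dyadic cells of side $2^{1-j}$. Assign boundary points so that the levels form nested partitions of the cube's surface. For $x\ne0$, let $\Phi(x)$ be $(J+1)^{-1/2}$ times the indicator vector of the $J+1$ cells that contain $x/\|x\|_\infty$. Put $\Phi(0)=0$.

Fix a unit vector $v$, and call a cell *cut* if its closure meets $v^\perp$. The hyperplane $v^\perp$ meets each face in at most a point if $d=2$, and in at most a segment if $d=3$. So at most $C2^{j(d-2)}$ cells of level $j$ are cut.

The sign of $\langle\cdot,v\rangle$ is constant on an uncut cell. Let $w_v$ equal $\sqrt{J+1}$ times this sign on each uncut cell that has level zero or a cut parent, and let it vanish on all other cells. Then

$$\|w_v\|\le\Gamma:=C(J+1)s^{1-d/2}.$$

We have $\langle w_v,\Phi(x)\rangle=\operatorname{sign}\langle x,v\rangle$ unless the level-$J$ cell of $x$ is cut. In that case $\langle w_v,\Phi(x)\rangle=0$ and $|\langle x,v\rangle|\le3s$.

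Let $\mathcal W$ consist of the vectors $w_v$ for $v$ in an $s$-net of $S^{d-1}$ with at most $(3/s)^d$ points. Given $0<\|e\|\le2$, choose a net point $v$ within $s$ of $e/\|e\|$. Then for all $x\in\mathbb B$,

$$\langle w_v,\Phi(x)\rangle\langle x,e\rangle\ge|\langle x,e\rangle|-10s.$$

By Lemma B.1, the hypothesis of Lemma B.2 holds with $\beta=3\rho_T+10sT$.

Finally, $s^d\epsilon^2T\ge2^{-d}$ gives $s^{1-d/2}\sqrt T/\epsilon\le3sT$. Hence $\beta\le C\log^{3/2}(T/\alpha)\,sT$. Since $sT\le T^{1-1/d}\epsilon^{-2/d}$, Lemma B.2 completes the proof. □

## C Technical results

**Fact C.1.** (Funk–Hecke and Laplace formulas; Atkinson & Han, 2012, Chapter 2) *Let $n\ge3$, and let $f=\sum_\ell f_\ell$ be the spherical harmonic expansion of $f\in L_2(S^{n-1})$, under the uniform probability measure. For Haar distributed $O$ and unit vectors with $\langle e,e'\rangle=t$,*

$$\mathbb E[f(Oe)f(Oe')]=\sum_{\ell\ge0}\|f_\ell\|^2P_\ell(t),\qquad P_\ell(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,W\big)^\ell,$$

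*where $W$ is a coordinate of a uniform point of $S^{n-2}$.*

**Fact C.2.** (Uniform vectors; for concentration see Vershynin, 2018, Chapter 5) *Let $u$ be uniform on $S^{k-1}$.*

- *$\mathbb Eu_1^2=1/k$, $\ \mathbb Eu_1^4\le3/k^2$, $\ \mathbb E|u_1|\ge\sqrt{2/(\pi k)}$, and $\mathbb Ee^{\langle w,u\rangle}\le e^{\|w\|^2/(2k)}$ for all $w$.*
- *For $k\ge2$, the density of $u_1$ is proportional to $(1-t^2)^{(k-3)/2}$. Its value at zero is $\Gamma(k/2)/(\sqrt\pi\,\Gamma((k-1)/2))\le\sqrt k/2$, where $\Gamma$ here is the gamma function.*
- *If $F$ is $1$-Lipschitz, then $\mathbb P(|F(u)-\mathbb EF|\ge r)\le2e^{-ckr^2}$.*

**Fact C.3.** (Change of measure) *For probability measures $P,P_0$, an event $E$, and a bounded function $f$,*

$$|P(E)-P_0(E)|\le\sqrt{\mathrm{KL}(P\|P_0)/2},\qquad P(E)\le\frac{\mathrm{KL}(P\|P_0)+\log2}{\log(1/P_0(E))},$$

*and $\mathbb E_Pf\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^f$. These are the inequalities of Pinsker, Fano, and Donsker–Varadhan.*
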